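\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\kb}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\HamCert}{\textnormal{\textsc{HamCert}}}
\newcommand{\HamChangePoint}{\textnormal{\textsc{HamChangePoint}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of autonomous Hamiltonian certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

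\begin{document}
\maketitle

\begin{abstract}
A quantum device can check its own Hamiltonian using only product states and single-qubit measurements.
Flammia, Khitrin, Ma, Sikora, Tong, and Zheng proved that $\bigO(nM^2\ln(1/\delta)/\epsilon^2)$ such experiments distinguish $\norm{H-H_0}_F\geq\epsilon$ from $\norm{H-H_0}_F\leq\bigO(\epsilon/\sqrt n)$ with failure probability $\delta$, for $n$-qubit Hamiltonians of operator norm at most $M$.
Their proof combines a fourth-order expansion of the fidelity with the state certification theorem of Gupta, He, and O'Donnell.
We give a proof in three short lemmas that imports nothing beyond the Chernoff bound.
The root-mean infidelity is a seminorm, so a first-order estimate and the triangle inequality replace the expansion.
State certification follows by a brief induction from the local distinguishability of two orthogonal states.
The accompanying changepoint theorem is a corollary.
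In an appendix, we show that a longer version of the induction removes the dependence on $n$ altogether.
\end{abstract}

\section{Introduction}

The Hamiltonian of a quantum device drifts away from its calibrated value, and a test for this drift should not rely on the entangling operations whose quality is in doubt.
Flammia, Khitrin, Ma, Sikora, Tong, and Zheng \cite{FKM} showed that product inputs and single-qubit measurements are enough for such a test.
They evolve a random product state for a short time and check the result against the classically computed ideal state.

Two facts make this approach work.
The infidelity between the two states is comparable to the squared distance between the Hamiltonians, and single-qubit measurements can detect a $1/n$ fraction of any infidelity.
The first fact takes up the main analysis of \cite{FKM}, and the second is the main theorem of \cite{GHO}.
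We prove each from scratch in a few lines.

\subsection{Main results}

Throughout, Hamiltonians are traceless, act on $n$ qubits, and have operator norm at most $M$.
We assume nothing about locality, sparsity, or individual Pauli coefficients.
Distances are measured in the normalized Frobenius norm, $\norm{A}_F^2=2^{-n}\Tr(A^\dagger A)$.

We use the \emph{autonomous} model of \cite{FKM}.
An experiment prepares a stabilizer product state, applies $e^{-iHt}$ once for some $t>0$, and measures the qubits one at a time.
As in that work, the basis for a qubit may depend on earlier outcomes.
There are no ancillas, entangling gates, or reference devices, and the evolution is never controlled, reversed, or interrupted.
We take $0<\delta\leq1/2$ and $0<\epsilon\leq2M$, since no two admissible Hamiltonians are farther apart than $2M$.

\paragraph{Certification:}
In the first problem, the unknown Hamiltonian is fixed.

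\begin{definition}[Hamiltonian certification problem]
In $\HamCert(\epsilon_1,\epsilon_2,\norm{\cdot}_F)$, an algorithm receives a classical description of $H_0$ and access to evolution under $H$.
It should output Pass if $\norm{H-H_0}_F\leq\epsilon_1$, and Fail if $\norm{H-H_0}_F\geq\epsilon_2$.
\end{definition}

The following is the main theorem of \cite{FKM}, with explicit constants.

\begin{theorem}[Adaptive Hamiltonian certification]\label{thm:cert}
An autonomous algorithm solves $\HamCert(\epsilon/\sqrt{6n},\epsilon,\norm{\cdot}_F)$ with probability at least $1-\delta$, using $N$ experiments and total evolution time $T$, where
\begin{equation}\label{eq:N}
N=\left\lceil\frac{9600\,nM^2\ln(1/\delta)}{\epsilon^2}\right\rceil,
\qquad
T=\frac{N}{10M}=\bigO\left(\frac{nM\ln(1/\delta)}{\epsilon^2}\right).
\end{equation}
\end{theorem}

Section~\ref{sec:cert} contains the whole proof.

\paragraph{Changepoint detection:}
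In the second problem, the Hamiltonian may differ from one experiment to the next.

\begin{definition}[Hamiltonian changepoint problem]
In $\HamChangePoint(\epsilon_1,\epsilon_2,\norm{\cdot}_F)$, step $i$ gives access to an unknown $H_i$.
An algorithm should keep running if $\norm{H_i-H_0}_F\leq\epsilon_1$ for all $i$.
It should stop soon after step $\nu$ if $\norm{H_i-H_0}_F\geq\epsilon_2$ for all $i>\nu$.
\end{definition}

Here $N$ denotes the stopping step, $t$ the evolution time per step, and $T=tN$.
We write $\E_\infty$ for the expectation under any sequence of the first kind.
We write $\overline{\E}$ for the worst-case conditional expectation over $\nu$, sequences of the second kind, and histories up to step $\nu$ \cite{Lor}.
We recover the second theorem of \cite{FKM} as well.

\begin{theorem}[Autonomous Hamiltonian change detection]\label{thm:change}
For every $\delta\leq1/400$, there is an autonomous online algorithm for $\HamChangePoint(\epsilon/\sqrt{6n},\epsilon,\norm{\cdot}_F)$ that performs one experiment per step, has $\E_\infty[N]\geq1/(2\delta)$, and satisfies
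\[
\overline{\E}[(N-\nu)^+]\leq\bigO\left(\frac{nM^2\ln\E_\infty[N]}{\epsilon^2}\right),
\qquad
\overline{\E}[(T-t\nu)^+]\leq\bigO\left(\frac{nM\ln(M\E_\infty[T])}{\epsilon^2}\right).
\]
\end{theorem}

\paragraph{Dependence on the system size:}
The factor $n$ enters through a single lemma, which holds for every target state.
Our targets are close to product states, and Appendix~\ref{app:const} uses this to prove the following strengthening.
The proofs of Theorems~\ref{thm:cert} and~\ref{thm:change} do not depend on it.

\begin{theorem}[Size-independent bounds]\label{thm:const}
For any number of qubits, Theorems~\ref{thm:cert} and~\ref{thm:change} remain true with $n$ replaced by $5$ in all thresholds and bounds.
\end{theorem}

\subsection{Comparison to alternative procedures}

The outline of our protocol is that of \cite{FKM}, but the inputs, the measurements, and the analysis differ.
That work computes second moments of random stabilizer product states and then bounds four derivatives of a trace by means of normal-ordered products.
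We take the square root of the mean infidelity before estimating it, after which one derivative suffices.
We also draw inputs from just two complementary bases, an idea due to Hofmann \cite{Hof}.

For the measurement, \cite{FKM} invokes the theorem of Gupta, He, and O'Donnell \cite{GHO}.
Its proof builds a basis in which two conditional states both have uniform outcome distributions, computes the acceptance probability of a subtest, and compares it with a telescoping sum of fidelity gaps.
Lemma~\ref{lem:state} obtains the same guarantee from one operator identity.
The recursion on the first qubit follows \cite{GHO}, and our vector $\ket w$ is implicit in their Proposition~14.
The saving comes from noticing that \emph{any} measurement separating $\ket w$ from the target will do, so that no outcome probabilities need to be computed.
Walgate, Short, Hardy, and Vedral \cite{WSHV} showed that such a measurement exists.
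We prove their result for qubits in Lemma~\ref{lem:pair}, with a Bloch-vector argument like that of \cite[Lemma~6]{GHO}; see also \cite{ZZJ}.

To our knowledge, Theorem~\ref{thm:const} is new.
Size-independent state certification is known for almost all targets \cite{CLSW,CLS}, but those guarantees need not cover the states produced by a given $H_0$.
Successive Schmidt decompositions, which the appendix uses, also appear in the verification protocols of Li and Zhu \cite{LZ}.
For Hamiltonians of constant locality, Shin and Tong \cite{ST} achieve evolution time $\widetilde\bigO(n^{3/2}/\epsilon)$ by interleaving single-qubit controls.
For general Hamiltonians with $M=1$, $n\geq7$, and $2^{-n/2}\leq\epsilon<1/8$, every protocol using forward evolution needs time $\Omega(1/\epsilon^2)$, even with ancillas and arbitrary controls \cite[Result~2]{ELZ}.
Theorem~\ref{thm:const} matches this bound for constant $\delta$.

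\section{Hamiltonian certification protocol}\label{sec:cert}

We state the protocol in Section~\ref{sec:protocol} and prove Theorem~\ref{thm:cert} in Section~\ref{sec:analysis}.

\subsection{Adaptive protocol}\label{sec:protocol}

Suppose we measure the qubits in order, choosing each basis from the earlier outcomes.
The possible results form an orthonormal basis of product vectors, which we call a \emph{sequential basis}.
We say that two vectors \emph{overlap} if their inner product is nonzero.

\begin{lemma}[Separating two vectors \cite{WSHV}]\label{lem:pair}
For any orthogonal vectors $\ket u,\ket v\in(\mathbb C^2)^{\otimes n}$, there is a sequential basis in which no element overlaps both.
\end{lemma}

\begin{proof}
For $n=0$, one of two orthogonal scalars is zero.
For $n\geq1$, the real-linear map
\[
\mathbb R^3\to\mathbb C,\qquad (x,y,z)\mapsto\bra u\,(xX+yY+zZ)\otimes I\,\ket v
\]
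vanishes at some unit vector.
Measure the corresponding observable $S=xX+yY+zZ$ on the first qubit.
Its eigenprojectors are $(I\pm S)/2$, and $\bra u(I\pm S)\otimes I\ket v=0$.
So for either outcome the two unnormalized vectors left on the other qubits are orthogonal, and induction applies.
\end{proof}

Fix
\[
t=\frac1{10M},\qquad q=\frac{t^2\epsilon^2}{3n},
\]
so that $N=\lceil32\ln(1/\delta)/q\rceil$ in \eqref{eq:N}.
The protocol is Algorithm~\ref{alg:cert}, and its measurement is Algorithm~\ref{alg:state}.

\begin{algorithm}[ht]
\caption{Hamiltonian certification}\label{alg:cert}
\For{$i=1$ \KwTo $N$}{
  \textbf{Prepare} a uniformly random $\ket\psi\in\{\ket0,\ket1\}^{\otimes n}\cup\{\ket+,\ket-\}^{\otimes n}$\;
  \textbf{Evolve} it under $H$ for time $t$\;
  \textbf{Run} Algorithm~\ref{alg:state} on the result, with target $\ket\phi=e^{-iH_0t}\ket\psi$\;
}
\textbf{Output} Fail if at least $3qN/4$ runs rejected, and Pass otherwise\;
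\end{algorithm}

\begin{algorithm}[ht]
\caption{Testing $n$ qubits against a known target $\ket\phi$}\label{alg:state}
\textbf{Write} $\ket\phi=a\ket0\ket{\phi_0}+b\ket1\ket{\phi_1}$ with $a,b\geq0$ and unit vectors $\ket{\phi_0},\ket{\phi_1}$\;
\textbf{Set} $\ket w=b\ket0\ket{\phi_0}-a\ket1\ket{\phi_1}$, a unit vector orthogonal to $\ket\phi$\;
\textbf{With probability} $1/n$, measure in the basis of Lemma~\ref{lem:pair} for $\ket\phi,\ket w$, and reject if and only if the outcome overlaps $\ket w$\;
\textbf{Otherwise}, measure the first qubit in the computational basis to get $x$, and recursively test the other $n-1$ qubits against $\ket{\phi_x}$\;
\end{algorithm}

The target $\ket\phi$ is used only to compute measurement bases classically, so the protocol is autonomous.
As in \cite{FKM}, the theorems count quantum resources only.

\subsection{Detailed analysis of the adaptive protocol}\label{sec:analysis}

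Let $R$ be the projector onto the rejecting outcomes of Algorithm~\ref{alg:state}, averaged over the algorithm's random choices.
A state $\ket\eta$ is then rejected with probability $\bra\eta R\ket\eta$.
We call $R$ the \emph{rejection operator}.

\begin{lemma}[From infidelity to rejection]\label{lem:state}
We have $\frac1n(I-\kb\phi)\leq R\leq I-\kb\phi$.
\end{lemma}

\begin{proof}
The target is never rejected, so $R\ket\phi=0$.
Together with $0\leq R\leq I$, this gives the upper bound.

The rejecting outcomes in line 3 span a space containing $\ket w$, so their projector is at least $\kb w$.
For $n=1$, this is the lower bound.
For $n>1$, the recursive call has probability $(n-1)/n$, so induction gives
\[
nR\;\geq\;\kb w+\sum_{x\in\{0,1\}}\kb x\otimes\bigl(I-\kb{\phi_x}\bigr)\;=\;I-\kb\phi.
\]
The equality holds because $\{\ket\phi,\ket w\}$ and $\{\ket0\ket{\phi_0},\ket1\ket{\phi_1}\}$ are orthonormal bases of the same plane.
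\end{proof}

Now put $\Delta=H-H_0$ and $W=e^{iH_0t}e^{-iHt}$.
On input $\ket\psi$, the infidelity between the evolved state and its target is $1-\abs{\bra\psi W\ket\psi}^2$.

\begin{lemma}[From distance to infidelity]\label{lem:dyn}
For the random input of Algorithm~\ref{alg:cert},
\[
\tfrac13t^2\norm\Delta_F^2\;\leq\;\E\bigl[1-\abs{\bra\psi W\ket\psi}^2\bigr]\;\leq\;t^2\norm\Delta_F^2.
\]
\end{lemma}

\begin{proof}
The middle quantity is $D(W)^2$, where $D$ is the seminorm on operators defined by
\[
D(A)^2=\E\,\bigl\lVert(I-\kb\psi)A\ket\psi\bigr\rVert^2.
\]
Expand $A=\sum_Pa_PP$ in the Pauli basis.
The average over the computational basis is the squared Frobenius norm of the off-diagonal part of $A$, which is the sum of $\abs{a_P}^2$ over $P\notin\{I,Z\}^{\otimes n}$.
Likewise, the average over the other basis is the sum over $P\notin\{I,X\}^{\otimes n}$.
Every $P\neq I$ occurs in at least one of these sums.
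Since $\Delta$ is traceless, we obtain
\begin{equation}\label{eq:D}
D(I)=0,\qquad D(A)\leq\norm A_F,\qquad D(\Delta)\geq\norm\Delta_F/\sqrt2.
\end{equation}

Differentiating $e^{iH_0s}e^{-iHs}$ gives
\[
W=I-i\int_0^te^{iH_0s}\,\Delta\,e^{-iHs}\,ds.
\]
The integrand has Frobenius norm $\norm\Delta_F$, so $D(W)\leq t\norm\Delta_F$.
Each of its two unitary factors is within $Ms$ of $I$ in operator norm, so the integrand is within $2Ms\norm\Delta_F$ of $\Delta$ in Frobenius norm.
By \eqref{eq:D} and the triangle inequality,
\[
D(W)\geq tD(\Delta)-Mt^2\norm\Delta_F
\geq\Bigl(\frac1{\sqrt2}-\frac1{10}\Bigr)t\norm\Delta_F
\geq\frac{t\norm\Delta_F}{\sqrt3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
By Lemmas~\ref{lem:state} and~\ref{lem:dyn}, each experiment satisfies
\begin{equation}\label{eq:single}
\frac{t^2\norm\Delta_F^2}{3n}\leq\Pr[\text{reject}]\leq t^2\norm\Delta_F^2.
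\end{equation}
This probability is at least $q$ if $\norm\Delta_F\geq\epsilon$, and at most $q/2$ if $\norm\Delta_F\leq\epsilon/\sqrt{6n}$.

Let $K$ be the number of rejections, a sum of independent indicators.
For $0<\theta<1$, the Chernoff bounds state that $\Pr[K\leq(1-\theta)\mu]\leq e^{-\theta^2\mu/2}$ when $\E K\geq\mu$, and $\Pr[K\geq(1+\theta)\mu]\leq e^{-\theta^2\mu/3}$ when $\E K\leq\mu$.
Take $(\mu,\theta)=(qN,1/4)$ in the far case and $(qN/2,1/2)$ in the near case.
In both cases the output is wrong with probability at most $e^{-qN/32}\leq\delta$.
The total evolution time is $Nt$.
\end{proof}

\section{Hamiltonian changepoint detection}

The last proof needs the experiments to be independent, but not identically distributed.
It therefore applies to any block of steps whose Hamiltonians are all near $H_0$ or all far from it.
This lets us use a moving window, a standard rule in change detection \cite{Lai}.
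The CUSUM rule of \cite{FKM} additionally estimates the location of the change, but it is not needed for Theorem~\ref{thm:change}.

\begin{proof}[Proof of Theorem~\ref{thm:change}]
Let $B=\lceil32\ln(1/\delta)/q\rceil$.
Perform one experiment of Algorithm~\ref{alg:cert} per step.
Stop at the first step $i\geq B$ at which the latest $B$ experiments contain at least $3qB/4$ rejections.

Without a change, each window triggers with probability at most $\delta$.
Hence $\Pr[N\leq x]\leq\delta x$, and
\[
\E_\infty[N]\geq\int_0^{1/\delta}(1-\delta x)\,dx=\frac1{2\delta}.
\]
After a change at $\nu$, divide the later steps into consecutive blocks of length $B$.
Each block triggers with probability at least $1-\delta\geq1/2$, whatever happened before it.
Thus $\overline\E[(N-\nu)^+]\leq2B$ and $\overline\E[(T-t\nu)^+]\leq2tB$.

Finally, $\delta\leq1/400$ gives $\E_\infty[N]\geq M\E_\infty[T]\geq1/(20\delta)\geq\delta^{-1/2}$.
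The factor $\ln(1/\delta)$ in $B$ is therefore at most twice either logarithm in the statement.
\end{proof}

\begin{thebibliography}{WSHV00}

\bibitem[CLS26]{CLS}
A.~Coladangelo, J.~Li, and J.~Slote.
Robust quantum state certification and uncertainty principles for total influence.
arXiv:2607.27184, 2026.

\bibitem[CLSW26]{CLSW}
A.~Coladangelo, J.~Li, J.~Slote, and E.~Wu.
The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements.
arXiv:2602.11616, 2026.

\bibitem[ELZ26]{ELZ}
F.~Escudero Guti\'errez, J.~Lee, and S.~Zur.
Hamiltonian locality testing and certification do not achieve the Heisenberg limit.
arXiv:2610.03205, 2026.

\bibitem[FKM+26]{FKM}
S.~T. Flammia, D.~Khitrin, M.~Ma, J.~Sikora, Y.~Tong, and A.~Zheng.
Autonomous Hamiltonian certification and changepoint detection.
arXiv:2603.26655, 2026.

\bibitem[GHO25]{GHO}
M.~Gupta, W.~He, and R.~O'Donnell.
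Few single-qubit measurements suffice to certify any quantum state.
arXiv:2506.11355, 2025.

\bibitem[Hof05]{Hof}
H.~F. Hofmann.
Complementary classical fidelities as an efficient criterion for the evaluation of experimentally realized quantum operations.
\emph{Phys. Rev. Lett.} 94:160504, 2005.

\bibitem[Lai95]{Lai}
T.~L. Lai.
Sequential changepoint detection in quality control and dynamical systems.
\emph{J. R. Stat. Soc. B} 57:613--658, 1995.

\bibitem[Lor71]{Lor}
G.~Lorden.
Procedures for reacting to a change in distribution.
\emph{Ann. Math. Statist.} 42:1897--1908, 1971.

\bibitem[LZ25]{LZ}
Y.~Li and H.~Zhu.
Universal and efficient quantum state verification via Schmidt decomposition and mutually unbiased bases.
arXiv preprint, 2025.

\bibitem[ST26]{ST}
M.~Shin and Y.~Tong.
Hamiltonian learning and certification via eigenphase engineering.
arXiv:2609.26596, 2026.

\bibitem[WSHV00]{WSHV}
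J.~Walgate, A.~J. Short, L.~Hardy, and V.~Vedral.
Local distinguishability of multipartite orthogonal quantum states.
\emph{Phys. Rev. Lett.} 85:4972, 2000.

\bibitem[ZZJ20]{ZZJ}
S.~Zhou, C.-L. Zou, and L.~Jiang.
Saturating the quantum Cram\'er--Rao bound using LOCC.
\emph{Quantum Sci. Technol.} 5:025005, 2020.

\end{thebibliography}

\appendix
\section{Removing the dependence on the system size}\label{app:const}

Here we prove Theorem~\ref{thm:const} by replacing Algorithm~\ref{alg:state}.
A \emph{test for} $\ket\phi$ is a random sequential basis with a set of rejecting outcomes, none of which overlaps $\ket\phi$.
As before, its rejection operator satisfies $R\ket\phi=0$ and $0\leq R\leq I-\kb\phi$.

Near a product state, measuring the first qubit in its Schmidt basis has a likely outcome and an unlikely one.
We tilt this basis in one of two directions, chosen so that the two targets left by the unlikely outcome are orthogonal.
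Lemma~\ref{lem:pair} then gives them complementary rejection sets, so any fixed state is rejected half of the time.
On the likely outcome, we recurse.

\begin{lemma}[Targets near a product state]\label{lem:near}
Let $\ket\phi$ be an $n$-qubit state, let $\ket\psi$ be a product state, and put $\kappa=1-\abs{\ip\psi\phi}^2$.
There is a test for $\ket\phi$ with $R\geq(\frac14-4\kappa)(I-\kb\phi)$.
\end{lemma}

\begin{proof}
We induct on $n$.
For $n=1$, measure in a basis containing $\ket\phi$ and reject the other outcome.
For $\kappa\geq1/4$, any test works.
So assume $n>1$ and $\kappa<1/4$, and write $\ket\psi=\ket{\psi_1}\ket{\psi'}$.

\emph{The test.}
After relabeling the basis of the first qubit, the Schmidt decomposition reads
\[
\ket\phi=a\ket0\ket{u_0}+b\ket1\ket{u_1},\qquad a\geq b\geq0,
\]
with $\ket{u_0},\ket{u_1}$ orthonormal.
Let $p=2a^2b^2$, so that $b^2\leq p\leq1/2$.
For $s=\pm1$, define the unit vectors
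\begin{align*}
\ket{f_s}&=a\ket1+sb\ket0,&
\ket{v_s}&=\bigl(\ket{u_1}+s\ket{u_0}\bigr)/\sqrt2,\\
\ket{g_s}&=a\ket0-sb\ket1,&
\ket{\phi_s}&=\bigl(a^2\ket{u_0}-sb^2\ket{u_1}\bigr)/\sqrt{1-p}.
\end{align*}
Then $\ip{f_s}{g_s}=0$, $\ip{v_+}{v_-}=0$, and
\begin{equation}\label{eq:split}
\ket\phi=\sqrt p\,\ket{f_s}\ket{v_s}+\sqrt{1-p}\,\ket{g_s}\ket{\phi_s}.
\end{equation}
By Lemma~\ref{lem:pair}, some sequential basis splits into two sets of outcomes whose projectors satisfy $\Pi_++\Pi_-=I$ and $\Pi_s\ket{v_s}=0$.

Choose $s$ uniformly and measure the first qubit in the basis $\{\ket{f_s},\ket{g_s}\}$.
On outcome $f_s$, measure the other qubits in that sequential basis and reject on $\Pi_s$.
On outcome $g_s$, run the test for $\ket{\phi_s}$ given by induction, with product state $\ket{\psi'}$ and $\kappa_s=1-\abs{\ip{\psi'}{\phi_s}}^2$.
By \eqref{eq:split}, the target is never rejected.

\emph{The new targets are closer to $\ket{\psi'}$ on average.}
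By \eqref{eq:split},
\[
1-\kappa\leq\bra\phi\bigl(I\otimes\kb{\psi'}\bigr)\ket\phi
=p\,\abs{\ip{\psi'}{v_s}}^2+(1-p)(1-\kappa_s).
\]
Since $\ket{v_+}$ and $\ket{v_-}$ are orthonormal, the first term on the right averages to at most $p/2$.
Hence
\begin{equation}\label{eq:kappa}
\E_s\kappa_s\leq\frac{\kappa-p/2}{1-p}=\kappa-\frac{p\,(1/2-\kappa)}{1-p}\leq\kappa-\frac p4.
\end{equation}

\emph{The rejection probability.}
Since $R\ket\phi=0$, it suffices to consider a unit vector $\ket\eta=\ket0\ket{\eta_0}+\ket1\ket{\eta_1}$ orthogonal to $\ket\phi$.
Averaged over $s$, outcome $f_s$ has probability $r=a^2\norm{\eta_1}^2+b^2\norm{\eta_0}^2$.
Using $\norm{x+y}^2\geq\frac12\norm x^2-\norm y^2$ and $\Pi_++\Pi_-=I$, the probability of getting this outcome and rejecting is
\begin{equation}\label{eq:rare}
\frac12\sum_s\bigl\lVert\Pi_s\bigl(a\ket{\eta_1}+sb\ket{\eta_0}\bigr)\bigr\rVert^2
\geq\frac{a^2\norm{\eta_1}^2}4-\frac{b^2\norm{\eta_0}^2}2
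\geq\frac{r-3p}4.
\end{equation}

Outcome $g_s$ leaves the unnormalized vector $\ket{y_s}=(\bra{g_s}\otimes I)\ket\eta$, with $\norm{y_s}\leq1$ and $\E_s\norm{y_s}^2=1-r$.
The unit vector $\ket{g_s}\ket{\phi_s}$ has squared overlap $1-p$ with $\ket\phi$, and so at most $p$ with $\ket\eta$.
That is, $\abs{\ip{\phi_s}{y_s}}^2\leq p$.
By induction, the probability of getting this outcome and rejecting is at least
\begin{equation}\label{eq:common}
\E_s\Bigl[\bigl(\tfrac14-4\kappa_s\bigr)\bigl(\norm{y_s}^2-\abs{\ip{\phi_s}{y_s}}^2\bigr)\Bigr]
\geq\frac{1-r-p}4-4\,\E_s\kappa_s.
\end{equation}
Adding \eqref{eq:rare} and \eqref{eq:common} and applying \eqref{eq:kappa} gives
\[
\bra\eta R\ket\eta\geq\tfrac14-p-4\,\E_s\kappa_s\geq\tfrac14-4\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
In Algorithm~\ref{alg:cert}, the target $e^{-iH_0t}\ket\psi$ is within distance $tM=1/10$ of the product state $\ket\psi$, so $\kappa\leq1/100$.
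The test of Lemma~\ref{lem:near} therefore satisfies $\frac15(I-\kb\phi)\leq R\leq I-\kb\phi$.
Using it in place of Algorithm~\ref{alg:state} gives \eqref{eq:single} with $5$ in place of $n$.
The proofs of Theorems~\ref{thm:cert} and~\ref{thm:change} then go through with $q=t^2\epsilon^2/15$.
\end{proof}

\end{document}
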